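\documentclass[preprint,11pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\dK}{d_{\mathrm K}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}

\begin{document}
\begin{frontmatter}

\title{A uniform chi-square law for the squared Hellinger distance of Hilbert--Schmidt and Bures--Hall random states}
\author{Claude}
\date{Autonomous unpublished manuscript}

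\begin{abstract}
Kumar, Vasan and Kumar computed the mean and variance of the squared Hellinger distance for random density matrices and proposed a gamma approximation for its distribution. We determine this distribution up to an error that is uniform in the dimension. Let $\rho$ be a Hilbert--Schmidt or Bures--Hall state of dimension $n\ge2$ with ancilla dimension $m\ge n$. For every fixed state $\sigma$, the standardized squared distance is within $C/\sqrt m$, in Kolmogorov distance, of a standardized noncentral chi-square law that depends on $\sigma$ only through $\tr\sqrt\sigma$. The constant is absolute and the exponent $1/2$ is optimal. For two independent random states we prove the gamma approximation with error at most $C/\sqrt m$, where $m$ is the smaller ancilla dimension, and at most $C/\sqrt{nm}$ if $m\ge3n$. For a fixed state and $m\to\infty$, we find exactly when the gamma approximation fails. The main tool is a dimension-free second-order Poincar\'e inequality for the eigenvalues of both ensembles, valid up to the hard edge.
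\end{abstract}

\end{frontmatter}

\section{Introduction}

Distances between random quantum states are the reference against which one judges whether two given states are unusually close or far apart. Such a judgement needs probabilities, and hence the whole distribution of the distance. Most available results concern low moments or limiting values. This is so for the Bures distance~\cite{LK}, the relative entropy~\cite{WW} and several other measures of distinguishability~\cite{KNR}. Exact laws have recently been found for the bilinear overlap $\tr\rho\sigma$~\cite{Zhang}.

The squared Hellinger distance between two density matrices is~\cite{LZ}
\begin{equation}
D(\rho_1,\rho_2)=\tr(\sqrt{\rho_1}-\sqrt{\rho_2})^2=2-2\tr(\sqrt{\rho_1}\sqrt{\rho_2}).
\end{equation}
Kumar, Vasan and Kumar~\cite{KVK} obtained its exact mean and variance when one or both states follow the Hilbert--Schmidt or the Bures--Hall measure, using the moments of $\tr\sqrt\rho$ from Refs.~\cite{LK,YHOW}. They proposed to approximate $D$ by the gamma variable $\gamma_D$ with the same mean and variance, and supported this by simulation. We are not aware of any error bound for this approximation.

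Earlier limit theorems cover parts of the problem. Meckes and Meckes~\cite{MM} gave normal approximations for $\tr(UAU^\dagger B)$ with $U$ Haar distributed and $A,B$ fixed. In our setting the spectrum fluctuates too, and its contribution can be of the same order. Central limit theorems for spectral statistics are known for matrices with independent entries~\cite{Cha}, for $\beta$-ensembles~\cite{LLW,AHMP} and for gases with analytic additional interactions~\cite{BGK}. They require regular test functions, whereas both $\sqrt\lambda$ and the Bures--Hall interaction are singular at the hard edge. Moreover, for bounded $n$ the limit law of $D$ need not be normal.

Here we treat all $m\ge n\ge2$ and both ensembles together. Theorem~\ref{thm:one} gives the law of $D$ for one random and one fixed state, with error $O(m^{-1/2})$. Theorem~\ref{thm:two} proves the gamma approximation for two independent random states. Theorem~\ref{thm:gamma} gives a necessary and sufficient condition for it, as $m\to\infty$, when one state is fixed. The spectral fluctuations are controlled by Theorem~\ref{thm:hess}, which needs no knowledge of the limiting eigenvalue density. The longer calculations are in the Appendices.

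We write $\widehat X=(X-\E X)/\sd(X)$, where $\sd$ is the standard deviation. The Kolmogorov and total variation distances are $\dK$ and $\dTV$, and $\cN$ is a standard normal variable. The Euclidean or Hilbert--Schmidt norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\|\cdot\|_p$ is the $L^p$ norm of a random quantity. The constants $C,c$ and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute, apart from a dependence on a fixed exponent $p$. Put
\begin{equation}
k=n^2-1,\qquad \varepsilon=\sqrt{n/m},\qquad
\Delta=\begin{cases}(nm)^{-1/2},& m\ge3n,\\ m^{-1/2},& m<3n.\end{cases}
\end{equation}
The notation $y\approx z$ means $e^{-C\varepsilon}z\le y\le e^{C\varepsilon}z$. Our bounds on the law of $D$ are trivial for bounded $m$, so in proving them we take $m$ larger than an absolute constant $m_0$.

\section{Random density matrices}

\subsection{Hilbert--Schmidt and Bures--Hall ensembles}

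Let $\eta=0$ for the Hilbert--Schmidt ensemble and $\eta=1$ for the Bures--Hall ensemble, and let $m\ge n\ge2$ be integers. The eigenvectors of $\rho$ form a Haar unitary $U$, independent of the eigenvalues. The eigenvalue density on the simplex is proportional to~\cite{ZS,Hall,KVK}
\[
\prod_i\lambda_i^{m-n-\eta/2}\prod_{i<j}\frac{(\lambda_i-\lambda_j)^2}{(\lambda_i+\lambda_j)^\eta}.
\]
Equivalently, $\sqrt\rho=U\diag(x)U^\dagger/|x|$, where $x$ has density proportional to $e^{-H}$ on $\cW=\{x_1>\dots>x_n>0\}$, with
\begin{equation}\label{eq:H}
H=\tfrac12|x|^2+H_0,\qquad
e^{-H_0}=\prod_i x_i^{a}\prod_{i<j}\frac{(x_i^2-x_j^2)^2}{(x_i^2+x_j^2)^\eta},\qquad a=2(m-n)+1-\eta .
\end{equation}
By homogeneity, $|x|^2$ is independent of $x/|x|$ and is chi-square with $N=2nm-\eta n^2\asymp nm$ degrees of freedom.

Call the linear forms $x_i\pm x_j$ $(i<j)$, together with $x_i$ if $a>0$, the \emph{roots}. Up to a constant, $H_0$ is a positive combination of functions $\Phi=\log\sum_\ell\ell^{-2}$, where the sum runs over one or two roots. Indeed,
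\[
\frac{(x_i^2-x_j^2)^2}{x_i^2+x_j^2}=\frac{2}{(x_i-x_j)^{-2}+(x_i+x_j)^{-2}}.
\]
Let $\langle\cdot\rangle$ be the average over the roots in $\Phi$ with weights proportional to $\ell(x)^{-2}$, and put $\xi_w=\ell(w)/\ell(x)$. Since $\Phi(x+w)-\Phi(x)=\log\langle(1+\xi_w)^{-2}\rangle$, we have
\begin{equation}\label{eq:der}
\begin{split}
\Phi'(w)&=-2\langle\xi_w\rangle,\qquad
\Phi''(w,w)=6\langle\xi_w^2\rangle-4\langle\xi_w\rangle^2\ge2\langle\xi_w^2\rangle,\\
\Phi'''(v,w,w)&=-24\langle\xi_v\xi_w^2\rangle+12\langle\xi_v\rangle\langle\xi_w^2\rangle
+24\langle\xi_w\rangle\langle\xi_v\xi_w\rangle-16\langle\xi_v\rangle\langle\xi_w\rangle^2 .
\end{split}
\end{equation}
Thus $H_0$ is convex and satisfies an inequality of self-concordance type (compare Ref.~\cite{NN}):
\begin{equation}\label{eq:sc}
|H_0'''(x)(v,w,w)|\le38\,\max_\ell\frac{|\ell(v)|}{\ell(x)}\;H_0''(x)(w,w).
\end{equation}
As $H''\ge I$, the Brascamp--Lieb and logarithmic Sobolev inequalities~\cite{BL,BGL} give
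\begin{equation}\label{eq:poin}
\var F\le\E\,\nabla F\cdot(H'')^{-1}\nabla F\le\E|\nabla F|^2,\qquad
\|F-\E F\|_p\lesssim\|\nabla F\|_p\quad(p\ge2).
\end{equation}

We also need the following bounds, valid for $t>0$:
\begin{align}
\Pp\big(\max_i|x_i-\sqrt{2m}|>C\sqrt n+t\big)&\le Ce^{-ct^2},\label{eq:tail}\\
\Pp(x_n\le t\sqrt m)&\le(Ct)^{m-2n}\qquad(m\ge3n).\label{eq:small}
\end{align}
For $\eta=0$ the $x_i$ are the singular values of an $n\times m$ complex Ginibre matrix, and these are standard estimates~\cite{AS,CD}. In that case the second one holds with exponent $m-n$ for $m\ge2n$. The density with $\eta=0$ is multivariate totally positive, so the FKG inequality applies to it~\cite{KR}. The ratio of the Bures--Hall density to the Hilbert--Schmidt density decreases in every $x_i$ when both have ancilla dimension $m$. It increases in every $x_i$ when the latter has ancilla dimension $m-n$. Hence the Bures--Hall vector lies stochastically between these two. This proves Eqs.~\eqref{eq:tail} and~\eqref{eq:small} for $\eta=1$, since the lower tail in Eq.~\eqref{eq:tail} is trivial for $m<3n$.

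\subsection{A second-order Poincar\'e inequality}

The next result is an analogue, for the measure~\eqref{eq:H}, of Chatterjee's inequality for Gaussian vectors~\cite{Cha}. The covariance representation is that of Helffer and Sj\"ostrand~\cite{HS}. The new point is the bound on $\nabla^2u$.

\begin{theorem}\label{thm:hess}
Let $m\ge n\ge2$ and $\eta\in\{0,1\}$. Let $G$ be smooth on $\mathbb R^n$ and invariant under permutations and sign changes of the coordinates, with $\|\nabla^2G\|\le L$ everywhere. There is a smooth function $u$ on $\cW$ such that
\[
\|\nabla^2u\|\le CL\ \text{ on }\cW,\qquad\|\nabla u\|_p\le\|\nabla G\|_p\quad(p\ge1),\qquad
\cov(G,F)=\E\,\nabla u\cdot\nabla F
\]
for every locally Lipschitz $F$ with $F,|\nabla F|\in L^2$. In particular, if $G$ is not constant,
\[
\dTV(\widehat G,\cN)\le CL\,\|\nabla G\|_2/\var G.
\]
\end{theorem}

The proof is in~\ref{app:A}.

\subsection{Polar coordinates for the square root of a state}

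The matrix $\sqrt\rho$ is a unit vector, and we write it as
\begin{equation}\label{eq:polar}
\sqrt\rho=\cos\theta\,\frac{I}{\sqrt n}+\sin\theta\,Z,\qquad\tr Z=0,\quad|Z|=1,\quad0\le\theta<\frac\pi2 .
\end{equation}
Let $Q=2-2\cos\theta=D(\rho,I/n)$, so that $\sin^2\theta=Q(1-Q/4)$. Put $\mu=\E Q$ and $s=\sd(Q)$. Let $\chi_{\kappa,\nu}$ denote a noncentral chi-square variable with $\kappa$ degrees of freedom and noncentrality $\nu$.

\begin{proposition}\label{prop:rad}
For $m\ge m_0$ we have $\mu\approx k/(4nm)$, $s\approx\mu\sqrt{2/k}$, $1-\mu/2\approx1$ and
\[
\dK(\widehat Q,\widehat\chi_{k,0})\lesssim\Delta .
\]
\end{proposition}

\begin{proposition}\label{prop:ang}
Let $m\ge m_0$. Let $B$ be a fixed traceless Hermitian matrix with $|B|=1$, and put $T=\tr ZB$. Given $x$, the variable $T$ has mean $0$ and variance $1/k$. If $T_*$ is a coordinate of an independent uniform unit vector in $\mathbb R^k$, then
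\[
\dTV\big((\theta,T),(\theta,T_*)\big)\lesssim\|B\|/\sqrt m .
\]
Moreover, $\E\|Z\|\lesssim n^{-1/2}$.
\end{proposition}

These are proved in~\ref{app:B} and~\ref{app:C}. The two conditional moments of $T$ restate the group integrals of Ref.~\cite{KVK}. Note that $s\asymp1/m$.

\section{Distribution of the squared Hellinger distance}

We first record how chi-square laws depend on their parameters.

\begin{lemma}\label{lem:stab}
Let $\kappa\ge5/2$, $\nu\ge0$ and $|r|\le1$. Let $P(y)$ be the distribution function of the standardization of $\chi_{\kappa,\nu}+r\chi'_{\kappa,0}$, with independent summands. Then
\[
|\partial_\kappa P|+|\partial_\nu P|\lesssim(\kappa+\nu)^{-3/2},\qquad
|\partial_rP|\lesssim(\kappa+\nu)^{-1/2},\qquad(1+|y|)|\partial_yP|\lesssim1 .
\]
In particular, $\dK(\widehat\chi_{\kappa,\nu},\cN)\lesssim(\kappa+\nu)^{-1/2}$.
\end{lemma}

\begin{proof}
Let $V=2\kappa(1+r^2)+4\nu$ and $z=t/\sqrt V$. The characteristic function $\varphi(t)$ satisfies
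\[
\log\varphi=\kappa A(z)+\kappa A(rz)-\frac{2\nu z^2}{1-2iz},\qquad A(z)=-\tfrac12\log(1-2iz)-iz .
\]
Its quadratic term $-t^2/2$ does not depend on the parameters. At fixed $t$, the derivatives of $\log\varphi$ in $\kappa$ and $\nu$ are therefore $O(\min(|z|^3,|z|))$, and the derivative in $r$ is $O(V\min(|z|^3,|z|))$. The derivative in $t$ is $O(\min(|t|,\sqrt V))$. Also
\[
|\varphi|\le(1+4z^2)^{-\kappa/4}e^{-2\nu z^2/(1+4z^2)},
\]
which is at most $e^{-ct^2}$ for $|z|\le1$ and at most $Ce^{-cV}|z|^{-5/4}$ for $|z|\ge1$. By Fourier inversion, a parameter derivative of $P$ is bounded by $\int|\partial\varphi|\,dt/|t|$, and $(1+|y|)|\partial_yP|$ is bounded by $\int(|\varphi|+|\varphi'|)\,dt$. The stated bounds follow. For the last claim, integrate $\partial_\kappa P$ up to $\kappa=\infty$.
\end{proof}

\subsection{One random and one fixed density matrix}

\begin{theorem}\label{thm:one}
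Let $\rho$ be a Hilbert--Schmidt or Bures--Hall state with $m\ge n\ge2$. Let $\sigma$ be any fixed density matrix, and $D=D(\rho,\sigma)$. Then
\begin{equation}\label{eq:main}
\dK\big(\widehat D,\widehat\chi_{n^2-1,\nu}\big)\le\frac{C}{\sqrt m},\qquad
\nu=4nm\left(\frac{n}{(\tr\sqrt\sigma)^2}-1\right).
\end{equation}
\end{theorem}

\begin{proof}
Write $\sqrt\sigma=\cos\phi\,I/\sqrt n+\sin\phi\,B$ as in Eq.~\eqref{eq:polar}. Then $\nu=4nm\tan^2\phi$ and
\begin{equation}\label{eq:D}
D=2-2\cos\phi+Q\cos\phi-2\sin\phi\,\sin\theta\;T .
\end{equation}
We make three replacements in this formula.

(i) Replace $T$ by $T_*$. By Proposition~\ref{prop:ang}, this costs $O(m^{-1/2})$ in $\dK$.

(ii) Let $R=\chi_{k,0}$ be independent of $T_*$, and replace $Q$ by $\mu+s\widehat R$, truncated to $[0,2]$. For fixed $T_*$, the right side of Eq.~\eqref{eq:D} is a sinusoid in $\theta\in[0,\pi/2]$. Its sublevel sets consist of at most two intervals, so the cost is $O(\Delta)$ by Proposition~\ref{prop:rad}.

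(iii) Write $s=b\mu\sqrt{2/k}$, where $b\approx1$. Then
\[
\frac{\mu+s\widehat R}{\mu R/k}=1+(b-1)\Big(1-\frac kR\Big),\qquad
\E\Big|1-\frac kR\Big|\lesssim\frac1n\quad(k\ge3).
\]
The truncation therefore acts with probability $O(\varepsilon/n+s)=O(\Delta)$. Remove it, and replace $\sin\theta$ by $\sqrt{\mu(1-\mu/4)R/k}$. Given $R$, this multiplies $T_*$ by a factor $\varrho$ with $\E\min(1,|\varrho-1|)\lesssim\varepsilon/n+s$. Since $T_*$ is symmetric and unimodal, $\dK(T_*,\varrho T_*)\lesssim|\varrho-1|$. The cost is again $O(\Delta)$.

The pair $(R,\sqrt R\,T_*)$ has the law of $(|Y|^2,Y_1)$ for a standard Gaussian $Y\in\mathbb R^k$. We have thus replaced $D$ by
\[
D_0=\E D+\frac{b\mu\cos\phi}{k}\,(|Y|^2-k)-2\sin\phi\sqrt{\frac{\mu(1-\mu/4)}{k}}\;Y_1 .
\]
Completing the square shows that $\widehat D_0$ has the law of $\widehat\chi_{k,\nu'}$, where
\[
\nu'=\frac{k(1-\mu/4)}{b^2\mu}\tan^2\phi\approx\nu .
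\]
By Lemma~\ref{lem:stab}, changing $\nu'$ to $\nu$ costs $O(\varepsilon/n)$. Finally,
\begin{equation}\label{eq:var}
\var D=s^2\cos^2\phi+\frac{4\sin^2\phi}{k}\Big(\mu-\frac{\mu^2+s^2}{4}\Big)=(1+O(s^2/\mu))\var D_0,
\end{equation}
and $\E D_0=\E D$. The bound on $y\,\partial_yP$ in Lemma~\ref{lem:stab} completes the proof.
\end{proof}

The mean and variance needed to undo the standardization are the exact ones of Ref.~\cite{KVK}.

\subsection{Two independent random density matrices}

\begin{theorem}\label{thm:two}
Let $\rho_1,\rho_2$ be independent states of dimension $n\ge2$, each from either ensemble, with ancilla dimensions $m_1,m_2\ge n$. Put $m=\min(m_1,m_2)$ and $D=D(\rho_1,\rho_2)$. Then
\[
\dK(D,\gamma_D)+\dK(\widehat D,\widehat\chi_{n^2-1,0})\le
\begin{cases}C/\sqrt{nm},&m\ge3n,\\ C/\sqrt m,&m<3n.\end{cases}
\]
\end{theorem}

\begin{proof}
With $T=\tr Z_1Z_2$ we have
\begin{equation}\label{eq:D2}
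\begin{split}
D-\E D={}&\Big(1-\frac{\mu_2}2\Big)(Q_1-\mu_1)+\Big(1-\frac{\mu_1}2\Big)(Q_2-\mu_2)\\
&-\tfrac12(Q_1-\mu_1)(Q_2-\mu_2)-2\sin\theta_1\sin\theta_2\,T .
\end{split}
\end{equation}
Apply Proposition~\ref{prop:ang} conditionally on $\rho_2$, with $B=Z_2$. This replaces $T$ by an independent $T_*$ at a cost $O(\E\|Z_2\|/\sqrt{m_1})=O(\Delta)$. Next apply steps (ii) and (iii) above to each state. We can realize $R_i=|Y_i|^2$ and $\sqrt{R_1R_2}\,T_*=Y_1\cdot Y_2$, where $Y_1,Y_2$ now denote independent standard Gaussian vectors in $\mathbb R^k$.

The third term in Eq.~\eqref{eq:D2} can be dropped. Given $Y_2$, it multiplies the coefficient of $R_1-k$ by $1+e$, where $e=-s_2\widehat R_2/(2-\mu_2)$. The conditional law is an affine image of a noncentral chi-square law. If $|e|\le1/2$, its mean is unchanged, and its variance and noncentrality change by factors $1+O(|e|)$. By Lemma~\ref{lem:stab}, the cost is $O(\E|e|)=O(1/m)$.

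We are left with
\[
D_0=\E D+a_1(|Y_1|^2-k)+a_2(|Y_2|^2-k)-2a_{12}\,Y_1\cdot Y_2,
\]
where $a_i\approx\mu_i/k$ and $a_{12}^2=\mu_1\mu_2(1-\mu_1/4)(1-\mu_2/4)/k^2\approx a_1a_2$. The associated $2\times2$ matrix has eigenvalues $e_1\ge e_2$ with
\[
e_1+e_2>0,\qquad e_1\ge\max(a_1,a_2),\qquad|e_1e_2|\lesssim\varepsilon a_1a_2 .
\]
Hence $D_0$ is an increasing affine function of $\chi_{k,0}+r\chi'_{k,0}$, with $|r|\le\min(1,C\varepsilon)$. Setting $r=0$ costs $O(\varepsilon/n)$ by Lemma~\ref{lem:stab}.

The four terms in Eq.~\eqref{eq:D2} are uncorrelated. As in Eq.~\eqref{eq:var}, it follows that
\[
\var D=(1+O(\Delta))\var D_0\approx2(\mu_1+\mu_2)^2/k .
\]
This proves the bound for $\widehat D$. Also $\E D=\mu_1+\mu_2-\mu_1\mu_2/2\approx\mu_1+\mu_2$. So the shape $\zeta=(\E D)^2/\var D$ of $\gamma_D$ satisfies $2\zeta\approx k$. For large $m$, either $k$ is large or $\varepsilon$ is small, and in both cases $2\zeta\ge5/2$. Since $\widehat\gamma_D$ has the law of $\widehat\chi_{2\zeta,0}$, Lemma~\ref{lem:stab} gives $\dK(\widehat\gamma_D,\widehat\chi_{k,0})\lesssim\varepsilon/n$.
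\end{proof}

\section{Comparison with the gamma approximation}

The Edgeworth expansion gives $\dK(\widehat\chi_{k,0},\cN)\asymp1/n$. For two random states with $m/n$ large, Theorem~\ref{thm:two} therefore shows that the gamma law is more accurate than the normal law by a factor of at least $c\sqrt{m/n}$.

For a fixed state the answer is different. Define
\[
e(k,\nu)=\dK(\widehat\chi_{k,\nu},\widehat\chi_{\kappa_0,0}),\qquad\kappa_0=\frac{(k+\nu)^2}{k+2\nu}.
\]
This is the error of Patnaik's two-moment approximation to the noncentral chi-square law~\cite{Pat}.

\begin{theorem}\label{thm:gamma}
In the setting of Theorem~\ref{thm:one},
\[
\big|\dK(D,\gamma_D)-e(k,\nu)\big|\le C/\sqrt m .
\]
Along any sequence of triples $(n,m,\sigma)$ with $m\to\infty$,
\[
\dK(D,\gamma_D)\to0\quad\Longleftrightarrow\quad\frac{\nu}{(n^2+\nu)^{3/2}}\to0 .
\]
\end{theorem}

\begin{proof}
Put $\nu_*=2\nu/(1+\sec\phi)$. Equations~\eqref{eq:D} and~\eqref{eq:var} give
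\[
\E D\approx\cos\phi\,\frac{k+\nu_*}{4nm},\qquad
\var D\approx\cos^2\phi\,\frac{2k+4\nu}{(4nm)^2},\qquad
2\zeta\approx\frac{(k+\nu_*)^2}{k+2\nu}.
\]
If $\tan\phi\ge1$, both $2\zeta$ and $\kappa_0$ are at least $cnm$. If $\tan\phi<1$, then $|\log(2\zeta/\kappa_0)|\lesssim\varepsilon+\tan^2\phi$ and $\kappa_0\asymp k+\nu$. Here $2\zeta\ge5/2$ for large $m$, because $\kappa_0\ge3$ and either $k+\nu$ is large or $\varepsilon+\tan^2\phi$ is small. In both cases Lemma~\ref{lem:stab} gives $\dK(\widehat\chi_{2\zeta,0},\widehat\chi_{\kappa_0,0})\lesssim(nm)^{-1/2}$. The first claim now follows from Theorem~\ref{thm:one}.

The same lemma gives $e(k,\nu)\lesssim\nu/(k+\nu)^{3/2}$. For $\nu\le k$ use $|\kappa_0-k|\le\nu$, and for $\nu>k$ compare both laws with $\cN$. Conversely, suppose that this ratio does not tend to zero. Along a subsequence, $k$ is then constant and $\nu\to\nu_0\in(0,\infty)$. The third cumulant of $\chi_{k,\nu_0}$ is $8(k+3\nu_0)$, while that of the matching gamma law is $8(k+2\nu_0)^2/(k+\nu_0)$. These differ, so $e(k,\nu)\to e(k,\nu_0)>0$.
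\end{proof}

Thus the gamma approximation fails asymptotically precisely when, along a subsequence, $n$ is bounded and $D(\sigma,I/n)$ is of order $1/m$.

\begin{proposition}\label{prop:sharp}
For the Hilbert--Schmidt ensemble with $m=n$ and $\sigma$ pure, the left side of Eq.~\eqref{eq:main} is at least $m^{-1/2-o(1)}$. Hence the exponent in Theorem~\ref{thm:one} cannot be improved.
\end{proposition}

\begin{proof}
Let $z_i$ be the eigenvalues of $Z$. Then
\[
D-\E D=\frac{Q-\mu}{\sqrt n}-2\sin\theta\sum_iw_iz_i,
\]
with $w$ uniform on the simplex and independent of $x$. Given $x$, the sum has mean $0$, variance $1/(n(n+1))$ and third moment $2\sum_iz_i^3/(n(n+1)(n+2))$. By the quarter-circle law and Eq.~\eqref{eq:tail}, $\sqrt n\,\E[\sin^3\theta\sum_iz_i^3]$ tends to the third central moment of that law,
\[
c_3=\frac{1024}{27\pi^3}-\frac{56}{15\pi}>0 .
\]
By Eq.~\eqref{eq:poin}, $\|Q-\mu\|_p\lesssim1/n$. Hence
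\[
\E(D-\E D)^3=-(16c_3+o(1))n^{-7/2}+O(n^{-9/2}),\qquad\var D\asymp n^{-2}.
\]
As $\E\widehat\chi_{k,\nu}^{\,3}>0$, the two standardized third moments differ by at least $cn^{-1/2}$.

Writing $w$ as a normalized vector of independent exponentials shows that $\|\widehat D\|_p\lesssim1$ for each fixed $p$. The same holds for $\widehat\chi_{k,\nu}$. If $d$ is their Kolmogorov distance, their third moments differ by at most $C(dy^3+y^{3-p})$ for every $y\ge1$. Take $y=d^{-1/p}$, with $p$ arbitrarily large.
\end{proof}

\section{Summary and conclusion}

For Hilbert--Schmidt and Bures--Hall states with $m\ge n\ge2$, the standardized squared Hellinger distance follows a chi-square law with $n^2-1$ degrees of freedom, up to a uniform error $O(m^{-1/2})$. The law is central for two independent random states and noncentral when one state is fixed. This proves the gamma approximation of Ref.~\cite{KVK} in the first case, and determines its range of asymptotic validity in the second. The exponent is optimal uniformly over fixed states. We do not claim that the rates for two random states are optimal, and we have not evaluated the absolute constants.

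\appendix

\section{Proof of Theorem~\ref{thm:hess}}\label{app:A}

\paragraph{The diffusion}
Let $P_t$ be the semigroup of $dX=\sqrt2\,d\mathsf B-\nabla H(X)\,dt$, where $\mathsf B$ is a Brownian motion, and let $\cL$ be its generator. If $a\ge1$, the process runs on $\cW$. If $a=0$, it runs on $\{x_1>\dots>x_{n-1}>|x_n|\}$, where the roots are still positive and Eqs.~\eqref{eq:der} and~\eqref{eq:sc} still hold.

In both cases $e^{-H}$ is locally bounded by a multiple of the distance to the boundary. Logarithmic cutoffs then show that the boundary has zero capacity, so the stationary process never reaches it~\cite{FOT}. The hitting probability is $\cL$-harmonic, and so it vanishes for every starting point. There is no explosion, since $\cL|x|^2=2N-2|x|^2$.

Two solutions $X,Y$ driven by the same $\mathsf B$ satisfy
\begin{equation}\label{eq:contr}
-\frac12\frac{d}{dt}|X-Y|^2=|X-Y|^2+(\nabla H_0(X)-\nabla H_0(Y))\cdot(X-Y),
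\end{equation}
and the last term is nonnegative. Hence $|\nabla P_tG|\le e^{-t}P_t|\nabla G|$. The function $u=\int_0^\infty(P_tG-\E G)\,dt$ solves $\cL u=\E G-G$. It is smooth by elliptic regularity, and $\|\nabla u\|_p\le\|\nabla G\|_p$.

\paragraph{Two order-preserving couplings}
In this appendix put $\lambda_i=x_i^2$. Then $\cL=\sum_i(4\lambda_i\partial_{\lambda_i}^2+b_i\partial_{\lambda_i})$, where
\[
b_i=2(a+1)-2\lambda_i+\sum_{j\ne i}c(\lambda_i,\lambda_j),\qquad
c(y,z)=\frac{8y}{y-z}-\frac{4\eta y}{y+z}.
\]
We claim that two copies $\lambda,\lambda'$ can be coupled so as to preserve either of the following orders:
\begin{itemize}
\item[(O1)] $\lambda_i\le\lambda_i'$ for all $i$;
\item[(O2)] majorization, that is, $S_l\le S_l'$ for $l<n$ and $S_n=S_n'$, where $S_l=\lambda_1+\dots+\lambda_l$.
\end{itemize}

For (O1), drive the equations for $\lambda_i$ and $\lambda_i'$ by the same Brownian motion. Observe that $b_i$ increases in each $\lambda_j$ with $j\ne i$.

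For (O2), we use the white-noise coupling of Dawson and Li~\cite{DL}. In it, any two of the variables $S_l,S_l'$ have covariation rate $8$ times their minimum. This martingale problem has continuous coefficients, so it has a solution. Its marginals are the given process by Yamada--Watanabe uniqueness. The drift of $S_l$ is
\[
\text{const}-2S_l+\sum_{i\le l<j}c(\lambda_i,\lambda_j).
\]
On $y>z\ge0$, the function $c$ is convex in each argument. If (O2) holds and $S_l=S_l'$, then the first $l$ entries of $\lambda'$ majorize those of $\lambda$, and so do the last $n-l$. The drift of $S_l'$ is therefore at least that of $S_l$.

Now let $y_l$ stand for $\lambda_l$ in case (O1) and for $S_l$ in case (O2). The quadratic variation rate of $y_l-y_l'$ is at most $8|y_l-y_l'|$, so its local time at zero vanishes~\cite[Ch.~IX]{RY}. In case (O2) this already shows that $S_n=S_n'$ persists. Stop when a gap $\lambda_i-\lambda_{i+1}$ of either copy becomes small or a trace becomes large. Before that time the drifts are Lipschitz, and the coordinatewise minimum $y\wedge y'$ is a configuration obeying the same constraints. On $\{y_l>y_l'\}$, the $l$-th drift at $y\wedge y'$ is at most the one at $y'$. The drift of $y_l-y_l'$ is thus bounded there by a multiple of $\sum_j(y_j-y_j')_+$. Tanaka's formula and Gronwall's lemma give $\E\sum_j(y_j-y_j')_+=0$. Removing the stopping proves the claim.

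\paragraph{Contraction of the entropy}
Let $\cE=\sum_i\lambda_i\log\lambda_i$. Direct calculation gives
\begin{equation}\label{eq:ent}
\cL\cE+2\cE=\text{const}-2S_n+2(a+1)\sum_i\log\lambda_i+4\sum_{i<j}f(\lambda_i,\lambda_j),
\end{equation}
where
\[
f(y,z)=2\,\frac{y\log y-z\log z}{y-z}-\eta\,\frac{y\log y+z\log z}{y+z}.
\]
We check that the right side of Eq.~\eqref{eq:ent} is Schur-concave. The first term of $f$ equals $2+2\int_0^1\log(ty+(1-t)z)\,dt$, so $f$ is symmetric and concave along $y+z=\text{const}$. It remains to show that $f$ is concave in $y$ for fixed $z$. By scaling we take $z=1$ and $y=e^l$. Then
\[
\partial_y^2f=-\frac{4(\sinh l-l)}{(y-1)^3}+\frac{2\eta(\sinh l+l)}{(y+1)^3}.
\]
This is negative for $y\le1$. For $y>1$ put $t=\tanh(l/2)$. The series $\sinh l=2\sum_jt^{2j+1}$ and $l=2\sum_jt^{2j+1}/(2j+1)$ give
\[
\sinh l-l\ \ge\ \frac43t^3+\frac85\frac{t^5}{1-t^2}\ \ge\ 2t^4+\frac43\frac{t^6}{1-t^2}\ \ge\ \frac{t^3}{2}(\sinh l+l).
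\]
The middle step uses $2t^4\le\frac43t^3+\frac34t^5$ and $\frac34(1-t^2)+\frac43t\le\frac85$. As $t=(y-1)/(y+1)$, this proves concavity.

Consequently, in the coupling (O2), $e^{2t}(\cE(\lambda_t')-\cE(\lambda_t))$ is a nonnegative local supermartingale. It\^o's formula also applies when $a=0$, because $x^2\log x^2$ has a locally integrable second derivative. Hence
\begin{equation}\label{eq:entc}
\E[\cE(\lambda_t')-\cE(\lambda_t)]\le e^{-2t}[\cE(\lambda_0')-\cE(\lambda_0)].
\end{equation}

\paragraph{First derivatives of $u$}
The symmetries of $G$ give $|\partial_iG|\le Lx_i$ and $|\partial_iG-\partial_jG|\le L|x_i-x_j|$ on $\cW$. In the variables $\lambda$, it follows that
\begin{equation}\label{eq:lip}
|\partial_{\lambda_i}G|\le\frac L2,\qquad
|(\partial_{\lambda_i}-\partial_{\lambda_j})G|\le\frac L2\log\frac{\lambda_i}{\lambda_j}\quad(i<j).
\end{equation}
In other words, $\frac L2S_n\pm G$ are increasing for (O1), and $\frac L2\cE\pm G$ are increasing for (O2). Apply the first coupling with $\cL S_n=2N-2S_n$, and the second with Eq.~\eqref{eq:entc}. We find that $P_tG$ satisfies Eq.~\eqref{eq:lip} with $Le^{-2t}$ in place of $L$. So $u$ satisfies it with $L/2$ in place of $L$. Returning to $x$ and using $x_j\log(x_i/x_j)\le x_i-x_j$, we obtain, for $v=\nabla u$,
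\begin{equation}\label{eq:root}
|v_i|\le\tfrac12L|x_i|,\qquad|\ell(v(x))|\le\tfrac32L\,\ell(x)\quad\text{for every root }\ell .
\end{equation}
For $a=0$ and $x_n<0$, this follows by reflection. In particular, the normal component of $v$ vanishes at each wall of $\cW$. Integration by parts then gives the covariance formula, first for bounded $F$ and then in general by truncation.

\paragraph{Second derivatives of $u$}
Take $X,Y$ as in Eq.~\eqref{eq:contr}, and put $\Psi=(v(X)-v(Y))\cdot(X-Y)$. Since $\cL v=H''v-\nabla G$, the drift of $\Psi$ is
\[
-(\nabla G(X)-\nabla G(Y))\cdot(X-Y)+J(X,Y)+J(Y,X),
\]
where, with $w=y-x$,
\[
J(x,y)=v(x)\cdot\big(\nabla H_0(y)-\nabla H_0(x)-H_0''(x)w\big)=\int_0^1(1-t)\,H_0'''(x+tw)(v(x),w,w)\,dt .
\]
Every root satisfies $\ell(x+tw)\ge(1-t)\ell(x)$. Equations~\eqref{eq:sc} and~\eqref{eq:root} therefore give
\[
|J(x,y)|\le57L\int_0^1H_0''(x+tw)(w,w)\,dt=57L\,(\nabla H_0(y)-\nabla H_0(x))\cdot w .
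\]
By Eq.~\eqref{eq:contr}, the total variation of the drift part of $\Psi$ over $[0,\infty)$ is at most $57L|X_0-Y_0|^2$. Also
\[
|\Psi_t|\le L(|X_t|+|Y_t|)\,e^{-t}|X_0-Y_0| .
\]
So the local martingale part is a martingale, and $\E\Psi_t\to0$. Hence $|\Psi_0|\le57L|X_0-Y_0|^2$ for all starting points, which means $\|\nabla^2u\|\le57L$.

\paragraph{Normal approximation}
Suppose that $F=G+\cR$ with $F$ smooth, and put $\tau=\nabla u\cdot\nabla F$. For Lipschitz $f$,
\begin{equation}\label{eq:tau}
\cov(G,f(F))=\E[\tau f'(F)],\qquad
\sd(\tau)\lesssim L\|\nabla F\|_2+\big\|\,\|\nabla^2F\|\,|\nabla u|\,\big\|_2,
\end{equation}
where the inequality comes from Eq.~\eqref{eq:poin}. In particular, $\var F=\E\tau+\cov(\cR,F)$. The solution of the normal Stein equation for an indicator function is bounded, together with its derivative, by an absolute constant~\cite{CGS}. Hence
\begin{equation}\label{eq:stein}
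\dTV(\widehat F,\cN)\lesssim\frac{\sd(\tau)}{\var F}+\frac{\sd(\cR)}{\sd(F)} .
\end{equation}
Taking $F=G$ proves the last claim of the theorem.\qed

\section{Proof of Proposition~\ref{prop:rad}}\label{app:B}

Let $K$ be a large absolute constant. We fix it while treating $m\ge Kn$, and choose $m_0$ afterwards. Put $F=2NQ=4N(1-\cos\theta)$, where $\cos\theta=\sum_ix_i/(\sqrt n\,|x|)$. Then
\[
|\nabla F|=4N\sin\theta/|x|,\qquad\|\nabla^2F\|\lesssim N/|x|^2 .
\]
Write $\bar x=\sum_ix_i/n$, $x^\perp=x-\bar x(1,\dots,1)$ and $\delta=x^\perp/\bar x$. Since $\sin\theta=|x^\perp|/|x|$, Eq.~\eqref{eq:tail} gives $\|\sin\theta\|_p\lesssim\varepsilon$ and $\|\nabla F\|_p\lesssim n$. Thus $\sd(F)\lesssim n$, and Eq.~\eqref{eq:tau} becomes
\begin{equation}\label{eq:tau2}
\sd(\tau)\lesssim Ln+\|\nabla G\|_4 .
\end{equation}

\subsection*{A form of Stein's method}

Let $Y$ be either $\widehat\chi_{\kappa,0}$, with $\kappa\asymp n^2$ and $\kappa\ge5/2$, or $\sqrt k\,T_*$. Its density $p$ satisfies $(qp)'=-tp$, with $q(t)=1+t\sqrt{2/\kappa}$ or $q(t)=(k-t^2)/(k-1)$, respectively.

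\begin{lemma}\label{lem:stein}
Let $X$ have a density on the support of $Y$, with $\E X^2=1$. Put $\cS(f)=\E[q(X)f'(X)-Xf(X)]$. Suppose that, for all locally Lipschitz $f$ with $f$ and $qf'$ bounded,
\[
\text{(a)}\ \ |\cS(f)|\le\beta(\sup|f|+\sup|f'|),\qquad
\text{(b)}\ \ |\cS(f)|\le n\beta\big(\|f(X)\|_2+\|(qf')(X)\|_2\big).
\]
Then $\dTV(X,Y)\lesssim\beta$.
\end{lemma}

\begin{proof}
For a Borel set $A$, the function $f(t)=(qp)^{-1}\int^t(1_A-\Pp(Y\in A))\,p$ solves $qf'-tf=1_A-\Pp(Y\in A)$. For $t\ge0$,
\[
|f(t)|\le\frac{1}{\E[Y\mid Y>t]}\le\min\Big(\frac1t,\frac{2}{\E|Y|}\Big),
\]
and similarly for $t\le0$. So $f$ and $qf'$ are bounded by absolute constants. Also $q\asymp1$ on $|t|\le cn$. Use a smooth cutoff to write $f=f_1+f_2$, with $f_1$ supported in $|t|\le cn$ and $f_2$ in $|t|\ge cn/2$. Apply (a) to $f_1$. Apply (b) to $f_2$, using $\Pp(|X|\ge cn/2)\lesssim n^{-2}$.
\end{proof}

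\subsection*{The case $m\ge Kn$}

The constants in this case do not depend on $K$. By Eqs.~\eqref{eq:tail} and~\eqref{eq:small},
\begin{equation}\label{eq:mom}
\big\|\max_i|\delta_i|\big\|_p\lesssim\varepsilon,\qquad
\|(1+\delta_n)^{-1}\|_p+\|\sqrt m/\bar x\|_p\lesssim1 .
\end{equation}
The vector field $x^\perp$ has divergence $n-1$, and
\[
x^\perp\cdot\nabla F=\Pi:=F\cos\theta\,(1+\cos\theta)=2F(1+O(Q)).
\]
Integrate by parts along $x^\perp$, and average over the independent variable $|x|^2$. This gives the exact identity
\begin{equation}\label{eq:ibp}
\E[(F-k+\cG)f(F)]=\E[\Pi f'(F)].
\end{equation}
Here, with $t=|\delta|^2/n=\tan^2\theta$,
\[
\cG=(an-N)t+N\Big(\frac{t}{1+t}+t-4+\frac{4}{\sqrt{1+t}}\Big)-a\sum_i\frac{\delta_i^3}{1+\delta_i}-\sum_{i<j}\pi(\delta_i,\delta_j),
\]
and
\[
\pi(y,z)=(y\partial_y+z\partial_z)\log\frac{(2+y+z)^2}{((1+y)^2+(1+z)^2)^\eta}-(1-\eta)(y+z).
\]
The linear terms were removed using $\sum_i\delta_i=0$. Note that $an-N=O(n^2)$, that the bracket multiplying $N$ is $O(t^2)$, and that $\pi$ vanishes to second order at the origin. Equation~\eqref{eq:mom} therefore gives $\|\cG\|_4\lesssim n^2\varepsilon$.

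We now truncate $\cG$. Choose $C_1$ so that $\max_i|x_i-\sqrt{2m}|\le C_1\sqrt n$ outside an event of probability $O(e^{-n})$. On the box of twice this width, $\max_i|\delta_i|\lesssim\varepsilon$. There the first partial derivatives of $\cG$ in $\delta$ are $O(m\varepsilon^2)$, and its Hessian in $\delta$ has norm $O(m\varepsilon)$. Since $\delta_i=x_i/\bar x-1$ and $\bar x\asymp\sqrt m$, in the variables $x$ we have
\[
|\cG|\lesssim n^2\varepsilon,\qquad|\partial_i\cG|\lesssim\varepsilon\sqrt n,\qquad\|\nabla^2\cG\|\lesssim\varepsilon
\]
on this box. Let $\psi$ be a smooth even function with values in the wider interval, equal to the identity on the narrower one, with $|\psi'|\le1$ and $|\psi''|\lesssim n^{-1/2}$. Then $G(x)=\cG(\psi(x_1),\dots,\psi(x_n))$ satisfies the hypotheses of Theorem~\ref{thm:hess}, with $L\lesssim\varepsilon$ and $|\nabla G|\lesssim\varepsilon n$. Put $\cR=\cG-G$ and $\tau=\nabla u\cdot\nabla F$. Then
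\[
\|\cR\|_2\lesssim n^2\varepsilon e^{-n/4}\lesssim\varepsilon,\qquad
\sd(\cG)+\sd(\tau)\lesssim\varepsilon n,\qquad|\E\tau|\lesssim\varepsilon n^2 .
\]

Taking $f=1$ and $f(y)=y$ in Eq.~\eqref{eq:ibp} gives
\[
\E F=k(1+O(\varepsilon)),\qquad
\var F=\E\Pi-\E\tau-\cov(\cR,F)=2k(1+O(\varepsilon)).
\]
For $K$ large, this proves the three moment statements.

Let $\vartheta=\var F/\E F=2+O(\varepsilon)$ and $\kappa=2(\E F)^2/\var F\approx k$, and let $X=\widehat F$. For $Y=\widehat\chi_{\kappa,0}$ we have $q(X)=F/\E F$. Equations~\eqref{eq:ibp} and~\eqref{eq:tau} give two expressions for $\cS$:
\begin{align*}
\cS(f)&=\frac{\E[(\vartheta F-\Pi)f'(X)]}{\var F}+\frac{\cov(\cG,f(X))}{\sd(F)}\\
&=\frac{\E[(\vartheta F-\Pi+\tau)f'(X)]}{\var F}+\frac{\cov(\cR,f(X))}{\sd(F)} .
\end{align*}
Since $|\vartheta F-\Pi|\lesssim(\varepsilon+Q)F$, the first gives condition (b) of Lemma~\ref{lem:stein} with $\beta\lesssim\varepsilon/n$.

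In the second, used for Lipschitz $f$, the variable $\vartheta F-\Pi+\tau$ has mean $-\cov(\cR,F)=O(\varepsilon n)$. Its standard deviation is also $O(\varepsilon n)$, because $|\nabla(\Pi-2F)|\lesssim Q|\nabla F|$. This gives (a) with $\beta\lesssim\varepsilon/n$. Thus $\dTV(\widehat F,\widehat\chi_{\kappa,0})\lesssim\varepsilon/n=(nm)^{-1/2}$. Lemma~\ref{lem:stab} replaces $\kappa$ by $k$ at the same cost.

\subsection*{The case $m\le Kn$}

Now $n$ is large, $N\asymp n^2$ and $\varepsilon\asymp1$. Let $c_0=\E\cos\theta=1-\mu/2$. Since $\cos\theta\ge|x|/(\sqrt n\,x_1)$, Eq.~\eqref{eq:tail} gives $c_0\asymp1$. Both $|x|/\sqrt N-1$ and $\cos\theta-c_0$ are $O(1/n)$ in $L^4$. Expanding $\sum_ix_i=\sqrt n\,|x|\cos\theta$ to first order, we get
\begin{equation}\label{eq:lin}
F=\text{const}+F_1+\cR_0,\qquad F_1=2c_0|x|^2-4\sqrt{N/n}\sum_ix_i,\qquad\|\cR_0\|_2\lesssim1 .
\end{equation}

\paragraph{Lower bound on the variance}
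For a Lipschitz function $\psi$ with $\psi(0)=0$, put $\Xi_\psi=\sum_i[\psi(x_i)\partial_iH-\psi'(x_i)]$. Integration by parts gives $\E\,\Xi_\psi=0$.

First let $\psi'$ be the indicator of an interval of length $l$ in $[0,\infty)$, and let $n_l$ be the number of $x_i$ in that interval. By Eq.~\eqref{eq:der}, every term of $-\sum_i\psi(x_i)\partial_iH_0$ is nonnegative, and each pair of points in the interval contributes at least $1$. Hence
\[
\tfrac12\E n_l^2\le\E\sum_ix_i\psi(x_i)\le l\sqrt{nN}.
\]
So an interval of length $c\sqrt n$ contains on average at most $n/4$ points.

Next put $x_*=\sqrt{N/n}/c_0\asymp\sqrt n$, so that $\partial_iF_1=4c_0(x_i-x_*)$. Take $\psi(y)=y(y-x_*)/(y+x_*)$, which satisfies $|\psi'|\le1$. Applying the last bound near $0$ and near $x_*$, we find
\[
\cov(\Xi_\psi,F_1)=4c_0\,\E\sum_i\frac{x_i(x_i-x_*)^2}{x_i+x_*}\gtrsim n^2 .
\]
With $w_i=\psi(x_i)$, a further integration by parts and Eq.~\eqref{eq:der} give
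\[
\E\,\Xi_\psi^2=\E\Big[H''(w,w)+\sum_i\psi'(x_i)^2\Big]\lesssim N .
\]
By the Cauchy--Schwarz inequality, $\sd(F_1)\gtrsim n$. Thus $\var F\asymp n^2$. Since $\var F\le\E|\nabla F|^2\lesssim N\mu$, we also have $\mu\asymp1$. The moment statements follow.

\paragraph{The hard edge}
Let $g$ be smooth and even, with $0\le g'\le1$ on $[0,1]$, $g'=1$ on $[1,\infty)$ and $|g''|\lesssim1$. Put $\cR_1=\sum_i(x_i-g(x_i))$. We claim that $\var\cR_1\lesssim1$.

From Eq.~\eqref{eq:der},
\[
H''\ge\diag(\omega_i),\qquad\omega_i=1+\frac a{x_i^2}+2\sum_{j\ne i}\frac{(x_i-x_j)^2}{(x_i+x_j)^4}.
\]
By Eq.~\eqref{eq:poin}, $\var\cR_1\le\E\Omega$, where $\Omega=\sum_{x_i\le1}\omega_i^{-1}$. Let $y_1<y_2<\cdots$ be the $x_i$ in increasing order, and let $J$ be the number of them in $[0,1]$. If $J\le8(a+1)$, then $\Omega\le8$.

Otherwise put $j=\lfloor J/3\rfloor\ge a+1$ and consider the event
\[
A_j=\{y_{j+1}\ge(1-c_1)y_{2j+1}\},
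\]
where $c_1$ is a small constant. Off $A_j$, each $x_i\le1$ differs by a fixed ratio either from all of $y_1,\dots,y_j$ or from all of $y_{2j+1},\dots,y_{3j}$. Then $\omega_i\gtrsim j$ and $\Omega\lesssim1$. On $A_j$ we use $\Omega\le3j+2$. It therefore suffices to show that $\Pp(A_j)\le2^{-j}$ for each fixed $j$ with $a+1\le j\le n/3$.

Condition on $y_{2j+1},\dots,y_n$. The variables $t_i=y_i^2/y_{2j+1}^2$, $i\le2j$, have the Jacobi density $\prod_it_i^{(a-1)/2}\prod_{i<l}(t_i-t_l)^2$ on $[0,1]$, multiplied by a function decreasing in each $t_i$. The event $A_j$ is increasing. By the FKG inequality, its probability is at most its probability under the Jacobi density. Under that density, Selberg's integral~\cite{FW} gives
\[
\E\prod_i(1-t_i)^{-1/2}=\prod_{i=0}^{2j-1}\frac{\Gamma(i+\frac12)\,\Gamma(\frac{a+1}2+2j+i)}{\Gamma(i+1)\,\Gamma(\frac a2+2j+i)}\le C^j .
\]
On $A_j$ we have $\prod_i(1-t_i)^{-1/2}\ge(2c_1)^{-j/2}$. For small $c_1$, Markov's inequality proves the claim.

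\paragraph{Conclusion}
The function $G=2c_0|x|^2-4\sqrt{N/n}\sum_ig(x_i)$ satisfies the hypotheses of Theorem~\ref{thm:hess}, with $L\lesssim\sqrt n$ and $\|\nabla G\|_4\lesssim n$. By Eq.~\eqref{eq:lin} and the claim, $\sd(F-G)\lesssim\sqrt n$. Equations~\eqref{eq:stein} and~\eqref{eq:tau2} give $\dTV(\widehat F,\cN)\lesssim n^{-1/2}$.

If $m\ge3n$, rescale $g$ so that $g'=1$ on $[c\sqrt n,\infty)$, with $c$ small. Then $L\lesssim1$. By Eqs.~\eqref{eq:poin} and~\eqref{eq:small}, $\var\cR_1\le n\,\Pp(x_n\le c\sqrt n)\lesssim1/n$. The bound improves to $O(1/n)$. In both cases we finish with $\dK(\cN,\widehat\chi_{k,0})\lesssim1/n$.\qed

\section{Proof of Proposition~\ref{prop:ang}}\label{app:C}

By Proposition~\ref{prop:rad} and Chebyshev's inequality, $|x^\perp|\ge cn$ outside an event of probability $O(n^{-2})$. Since $\|Z\|=\max_i|x_i^\perp|/|x^\perp|\le1$, Eq.~\eqref{eq:tail} gives $\E\|Z\|\lesssim n^{-1/2}$.

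\paragraph{Integration over the unitary group}
We use infinitesimal rotations, as in Ref.~\cite{MM}. Condition on $x$ and work in the eigenbasis of $\rho$. Then $Z=\diag(z_i)$, and $B$ is conjugated by a Haar unitary. By invariance, $B$ is centred with covariance $I/k$ on the traceless Hermitian matrices. This gives the two moments of $T$.

Let $M=\diag(M_i)$ be real. The function $\tr MB$ is an eigenfunction of the Laplacian on the group, with eigenvalue $-2n$. Hence
\begin{equation}\label{eq:haar}
\E[\tr(MB)f(T)\mid x]=\E[\tau_Mf'(T)\mid x],\qquad
\tau_M=\frac1{2n}\sum_{i,j}A_{ij}|B_{ij}|^2,
\end{equation}
where $A_{ij}=(M_i-M_j)(z_i-z_j)$. The conditional mean of $\tau_M$ is $\tr(MZ)/k$. Its gradient on the group has norm
\[
|[B,A\circ B]|/n\le2\|B\|\,|A\circ B|/n,
\]
where $\circ$ is the entrywise product. We have $\E|B_{ij}|^2\le1/k$ and $\sum_{i,j}A_{ij}^2\le8n\|Z\|^2|M|^2$. The spectral gap of $SU(n)$ is at least $n/2$. Therefore
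\begin{equation}\label{eq:haarvar}
\sd(\tau_M\mid x)\lesssim\|B\|\,\|Z\|\,|M|/n^2 .
\end{equation}

\paragraph{The case $m\le Kn$}
Take $M=Z$. By Stein's method, the law of $\sqrt k\,T$ given $x$ is within $C\|B\|\,\|Z\|$ of that of $\cN$ in total variation. Also $\dTV(\sqrt k\,T_*,\cN)\lesssim1/k$~\cite{DF}. Averaging over $x$ and using $\|B\|\ge n^{-1/2}$ proves the claim.

\paragraph{The case $m\ge Kn$}
On positive definite matrices, $U\diag(x)U^\dagger$ has density proportional to $h\,e^{-|x|^2/2}$, where
\[
h=\prod_ix_i^a\prod_{i<j}\frac{(x_i+x_j)^2}{(x_i^2+x_j^2)^\eta}.
\]
Extended by zero, this density is locally Lipschitz. Let $\E'$ denote expectation given $(\bar x,|x^\perp|)$, a pair that determines $\theta$. Under this conditioning, $Z$ has density proportional to $h$ on the unit sphere of $\mathbb R^k$.

In the eigenbasis of $Z$, the spherical gradient of $\log h$ is $M=|x^\perp|\diag(P\nabla\log h)$. Here $P$ projects onto the orthogonal complement of $(1,\dots,1)$ and $\delta$. In particular, $\tr MZ=0$. Integration by parts on the sphere gives
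\[
\E'[(1-T^2)f'(T)-(k-1)Tf(T)]=-\E'[\tr(MB)f(T)].
\]
For $X=\sqrt k\,T$, in the notation of Lemma~\ref{lem:stein}, this and Eq.~\eqref{eq:haar} give
\[
\cS(f)=-\frac{\sqrt k}{k-1}\,\E'[\tr(MB)f(X)]=-\frac{k}{k-1}\,\E'[\tau_Mf'(X)].
\]
Since $\tr MZ=0$, the variable $\tau_M$ has conditional mean zero. Also $\E[(\tr MB)^2\mid x]=|M|^2/k$. By Eq.~\eqref{eq:haarvar}, Lemma~\ref{lem:stein} applies conditionally, with
\[
\beta\lesssim n^{-2}\|B\|\,\E'\big[\|Z\|\,|M|\big]+n^{-3}\big(\E'|M|^2\big)^{1/2}.
\]

To estimate $M$, expand around $\delta=0$:
\[
\bar x\,\partial_i\log h=\text{const}-a\delta_i+O\left(\frac{a\delta_i^2+n\max_j|\delta_j|}{(1+\delta_n)^2}\right).
\]
The projection $P$ removes the first two terms, so Eq.~\eqref{eq:mom} gives $\|P\nabla\log h\|_4\lesssim\varepsilon n$. By Eq.~\eqref{eq:tail}, $\|Z\|\,|x^\perp|$ is $O(\sqrt n)$ and $|x^\perp|$ is $O(n)$ in $L^4$. Consequently
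\[
\E\beta\lesssim\frac{\varepsilon\|B\|}{\sqrt n}+\frac\varepsilon n\lesssim\frac{\|B\|}{\sqrt m},
\]
which completes the proof.\qed

\end{document}
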